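# When is the k-means Method Sublinear?

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of steps the $k$-means method takes until it stops exactly, for a fixed number $k$ of clusters, on inputs that are partly adversarial and partly random. The bounds hold for all initial clusterings at once and assume no separation between clusters.

On the line, if a constant fraction of $n$ points in $[0,1]$ are independent and uniform and the rest are arbitrary, the expected number of steps is $O(\sqrt n\log^2 n)$. This is tight up to the logarithmic factor, even for two randomly chosen initial centers. For Gaussian perturbations of fixed variance on the line, we obtain $\sqrt n\log^3 n$ steps with probability $1-o(1)$.

In any fixed dimension, if each cell of a sufficiently fine constant-size grid contains a group of $\Omega(n)$ points shifted by a random vector, the expected number of steps is $O(\log n)$. The remaining points may lie anywhere in the unit cube.

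## 1 Introduction

Let $X$ be a multiset of $n\ge 2$ points in $\mathbb R^d$. The $k$-means method [9] partitions $X$ into at most $k$ clusters, each represented by its centroid. A point is *misclassified* if it is strictly closer to another centroid than to its own.

**Definition 1.1.** A *step* assigns each point to its nearest center, with ties going to the smallest index. It discards the centers that receive no point and moves the others to the centroids of their clusters. A *run* starts from any clustering with at most $k$ clusters and performs steps while some point is misclassified. We write $T(X)$ for the length of the longest run.

Every step lowers the sum of squared distances, so no clustering is repeated. The number of Voronoi partitions, and hence $T(X)$, is at most $n^{C_0}$ for some $C_0=C_0(k,d)$ [8]. On the line both are at most $n^k$.

In practice the number of steps is usually far smaller than the number of points [5]. Har-Peled and Sadri [6] showed that this can fail for two centers on the line, where $\Omega(n)$ steps may be needed. They also proved an $O(n\Delta^2)$ bound on the line, where the spread satisfies $\Delta\ge n-1$. They asked whether the spread is needed, and whether their lower bound survives a random start. With $k$ unbounded, the method can take superpolynomially many steps [2], and exponentially many in the plane [17].

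Under Gaussian perturbations the expected number of steps is polynomial, both on the line [11] and in general [1], but these bounds are far above $n$. Faster rates are known for other quantities, such as the misclassification error on separated mixtures from a good start [10] and the stationarity gap [15]. We know of no published bound below $n$ on the time to stop, for sampled or perturbed data and arbitrary starts, without a separation assumption.

**Our contribution.** We prove such bounds for fixed $k$ and $d$. Most of the input may be adversarial, and the initial clustering may be chosen after the randomness is revealed.

In Section 2, we give a distribution on an interval, with density bounded above and below, on which two random centers take $\Omega(\sqrt n)$ expected steps. Section 3 develops the tools for the upper bounds.

In Section 4, we show that $\mathbb E\,T(X)=O(\sqrt n\log^2n)$ whenever $X\subset[0,1]$ contains a constant fraction of independent uniform points. This covers samples from every distribution on $[0,1]$ that dominates a multiple of the uniform one. We then treat Gaussian perturbations on the line.

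In Section 5, we show that in any fixed dimension, constantly many randomly shifted groups of $\Omega(n)$ points, one per cell of a grid, bring $\mathbb E\,T(X)$ down to $O(\log n)$.

The idea behind the upper bounds is to count approximate fixed points instead of following the run. A run can take only a bounded number of steps of size about $s$ in a region of diameter $s$. So it suffices to count, for each $s$, the regions where such a step is possible.

Several ingredients are classical. The view of a step as a gradient step appears in [4]. Solving for the centers from left to right goes back to Lloyd [9] and Max [12]. Section 5 uses Minty's parametrization of monotone maps [13]. Adding random elements to an adversarial instance is a standard model for graphs [3].

Throughout, $\operatorname{poly}(y)$, for $y\geq 1$, denotes a quantity at most $(2y)^C$, where $C$ depends only on $k$ and $d$.

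## 2 A Lower Bound for Two Clusters in One Dimension

Define $Q:[0,1]\to\mathbb R$ by
$$Q(u)=\frac{2u-1}{2\sqrt{u(1-u)}}\qquad\text{for } \tfrac14\le u\le\tfrac34 .$$
On $[0,\frac14]$ let $Q$ be linear from $-5/\sqrt3$ to $-1/\sqrt3$, and put $Q(1-u)=-Q(u)$. Let $P$ be the distribution with quantile function $Q$. Since $Q'$ lies between two positive constants, so does the density of $P$ on its support.

The middle part of $P$ is a scaled Student distribution with two degrees of freedom, for which the next lemma is known [14]. The construction in [6] is a discrete version of the same identity.

**Lemma 2.1.** *For $|b|\le 1/2$, the means of $P$ on the two sides of $b$ have midpoint $b$.*

*Proof.* Write $b=Q(u)$, so that $u\in[\frac14,\frac34]$. We have $\int_0^uQ=-\sqrt{u(1-u)}$, because the two sides agree at $u=\frac14$ and have the same derivative. As $P$ has mean zero, the two means are $-\sqrt{(1-u)/u}$ and $\sqrt{u/(1-u)}$. Their sum is $2Q(u)$. ∎

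**Theorem 2.1.** *Draw $n$ independent points from $P$, and choose two of them uniformly at random as initial centers. For large $n$, with probability bounded below by a positive constant, the method takes $\Omega(\sqrt n)$ steps.*

*Proof.* Let $M_n(b)$ be the midpoint of the sample means on the two sides of $b$. Almost surely no ties occur, so a step replaces the threshold $b$ by $M_n(b)$.

The functions $\mathbf 1[x\le b]$ and $x\mathbf 1[x\le b]$ form Donsker classes for $P$ [16, Chapter 19]. By Lemma 2.1 and the delta method, $W_n(b)=\sqrt n\,(M_n(b)-b)$ converges weakly, in the supremum norm on $[-\frac12,\frac12]$, to a centered Gaussian process $W$ with continuous paths. The variance of $W(0)$ is that of $x-\operatorname{sign}(x)$ under $P$, which is positive.

Hence there are constants $\rho,\kappa,K>0$ such that, with probability bounded below,
$$\kappa<W_n(b)<K\qquad\text{for all } |b|\le\rho .$$
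With probability $1-o(1)$, every subinterval of the support of length $\kappa/\sqrt n$ contains a point, and a constant fraction of the points lie in $(-\rho,0)$. Given these events, both initial centers fall in $(-\rho,0)$ with constant probability.

The threshold then starts in $(-\rho,0)$. Until it passes $\rho$, each step advances it by between $\kappa/\sqrt n$ and $K/\sqrt n$, so each step passes a point. This takes at least $\rho\sqrt n/K$ steps. ∎

## 3 Slow Steps

For centers $c=(c_1,\dots,c_h)\in\mathbb R^{hd}$ with $h\le k$, let
$$f(c)=\frac1n\sum_{x\in X}\min_j\|x-c_j\|^2 .$$
A step is *regular* if it discards no center. A run has fewer than $k$ other steps.

Consider a regular step that starts from $c$ and forms clusters $S_1,\dots,S_h$. Put
$$g_j=\frac1n\sum_{x\in S_j}(c_j-x),$$
and call $\|g\|$ the *speed* of the step. Keeping the clusters fixed while moving the centers gives, for every $\tilde c$,
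$$f(\tilde c)\le f(c)+2\langle g,\tilde c-c\rangle+\sum_j\frac{|S_j|}{n}\|\tilde c_j-c_j\|^2. \tag{3.1}$$
Taking $\tilde c$ to be the centroids shows that the step lowers $f$ by at least $\|g\|^2$. No step increases $f$.

**Lemma 3.1.** *Fix $h$ and a set of diameter $D$ in $\mathbb R^{hd}$. A run has at most $1+(2s_2D+D^2)/s_1^2$ regular steps that start in this set and have speed in $[s_1,s_2]$.*

*Proof.* Let $c$ and $c'$ be the starting centers of the first and last such steps. Inequality (3.1), applied to the last one, gives $f(c)-f(c')\le 2s_2D+D^2$. Each of the earlier ones lowers $f$ by at least $s_1^2$. ∎

**Definition 3.1.** For $0<\varepsilon\le1$, the set $X$ is *$(\varepsilon,\gamma)$-dense* if every open axis-parallel cube in $[0,1]^d$ of side $\ell\ge\gamma$ contains at least $\varepsilon\ell^dn$ points of $X$. We allow $X$ to have points outside $[0,1]^d$.

**Lemma 3.2.** *There is $w=w(\varepsilon)\in(0,\frac13)$, with $1/w\le\operatorname{poly}(1/\varepsilon)$, for which the following holds. Let $X$ be $(\varepsilon,\gamma)$-dense with $\gamma\le w$. If a regular step has speed at most $w$ and starts from centers in $[0,1]^d$, then these centers are pairwise at distance at least $3w$.*

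*Proof.* For $0<\rho\le1$ put
$$t=\frac{\rho}{4dk^2},\qquad \ell=\frac t{\sqrt d},\qquad \theta(\rho)=\frac{\varepsilon\ell^dt}{2}.$$
Let $\rho_1=1$, $\rho_{i+1}=\theta(\rho_i)/3$ and $w=\rho_{k+1}$. Fix a center, say $c_1$, and take $\rho=\rho_i$ with $i\le k$. Note that $\gamma\le w\le\theta(\rho)/3\le\ell$.

Choose a cube $K\subseteq[0,1]^d$ of diameter $\rho$ that contains $c_1$. A random point of the concentric cube of half the side is within $t$ of a given hyperplane with probability at most $4td/\rho=1/k^2$. So some such point $p$ is farther than $t$ from all bisectors of the centers.

The open cube $Z$ of side $\ell$ centered at $p$ lies in $K$, and its points are at distance at least $t/2$ from every bisector. Thus $Z$ lies in the Voronoi cell of a single center $c_a$. Since $\|c_a-p\|\le\|c_1-p\|$, we have $\|c_a-c_1\|\le2\rho$.

Let $b\ne a$. Let $H$ be the bisector of $c_a$ and $c_b$, let $D=\|c_a-c_b\|$, and let $e=(c_a-c_b)/D$. Every $x\in S_a$ satisfies $\langle x-c_a,e\rangle=\operatorname{dist}(x,H)-D/2$. Summing over $S_a$ and using the points in $Z$,
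$$w\ge-\langle g_a,e\rangle\ge\theta(\rho)-D/2 .$$
Hence $D\ge\theta(\rho)$. That is, $c_a$ is at distance at least $3\rho_{i+1}$ from every other center.

If $a\ne1$, it follows that $\|c_a-c_1\|\in[3\rho_{i+1},2\rho_i]$. These $k$ ranges are disjoint, and there are fewer than $k$ other centers. So $a=1$ for some $i$, which proves the lemma. ∎

Call a step *slow* if it is regular, has speed at most $w$, and starts from centers in $[0,1]^d$. If $X\subset[0,1]^d$ then $f\le d$, so a run has at most $k+d/w^2$ steps that are not slow. It remains to count the slow ones.

## 4 An Upper Bound for One Dimension

Let the points be $x_1\le\dots\le x_n$, with $x_0=-\infty$ and $x_{n+1}=+\infty$. We list the centers from left to right. Fix $\varepsilon$, $w=w(\varepsilon)$ and $\gamma\le w$.

**Definition 4.1.** Let $2\le h\le k$. Consider centers $c_1,\dots,c_h\in[0,1]$ with $c_{j+1}-c_j\ge3w$, and put $b_j=(c_j+c_{j+1})/2$. Consider also indices $0=i_0\le i_1\le\dots\le i_h=n$ with $x_{i_j}\le b_j\le x_{i_j+1}$ for $1\le j<h$. Put
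$$g_j=\frac1n\sum_{i_{j-1}<l\le i_j}(c_j-x_l).$$
The pair $(c,i)$ is an *$s$-candidate* if $|g_j|\le s$ for all $j<h$. It is *complete* if also $|g_h|\le s$.

If $X$ is $(\varepsilon,\gamma)$-dense, then by Lemma 3.2 every slow step of speed at most $s$ gives a complete $s$-candidate. We first show that a candidate is essentially determined by its leftmost center.

**Lemma 4.1.** *Assume that the density condition of Definition 3.1 holds for subintervals of $[0,1-w]$. Let $s\ge\gamma$ and $\Lambda=(7/(\varepsilon w))^k$. If two $s$-candidates with $h$ centers satisfy $|c_1-c'_1|\le s$, then for all $j$,*
$$|c_j-c_j'|\le\Lambda s\qquad\text{and}\qquad|i_j-i_j'|\le\Lambda sn .$$

*Proof.* Let $j<h$ and $\delta\ge s$, and suppose that $|c_j-c'_j|\le\delta$ and $|i_{j-1}-i'_{j-1}|\le\delta n$. For $j=1$ this holds with $\delta=s$. By symmetry assume $i_j\le i_j'$.

In the sum defining $ng'_j$, replace $c'_j$ by $c_j$, and then replace $i'_{j-1}$ by $i_{j-1}$. Each replacement changes the sum by at most $\delta n$. For the second, note that the points involved lie between $b_{j-1}$ and $b'_{j-1}$, hence in $[0,1]$. Therefore
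$$2sn\ \ge\ n(g_j-g_j')\ \ge\sum_{i_j<l\le i_j'}(x_l-c_j)-2\delta n\ \ge\ \frac{3w}{2}(i_j'-i_j)-2\delta n ,$$
where we used $x_l\ge b_j\ge c_j+3w/2$. So $i_j'-i_j\le3\delta n/w$.

The open interval between $b_j$ and $b_j'$ lies in $[0,1-w]$ and contains at most $3\delta n/w$ points. By density, and since $\delta\ge\gamma$, its length is at most $3\delta/(\varepsilon w)$. As $c_{j+1}=2b_j-c_j$, we get $|c_{j+1}-c'_{j+1}|\le7\delta/(\varepsilon w)$. The lemma follows by induction on $j$. ∎

The next lemma adapts the leftmost-cluster argument of [6].

**Lemma 4.2.** *If $X$ is $(\varepsilon,\gamma)$-dense, every slow step other than the first step of the run has speed at least $w/(2n)$.*

*Proof.* Before such a step the clusters are intervals, and the centers are their centroids. The step changes some cluster. The leftmost changed cluster, say the $j$th, changes only at its right end. Thus $n|g_j|$ is the absolute value of the sum of $x-c_j$ over the points it gains or loses.

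If it loses points, each of them is at least $b_j\ge c_j+3w/2$. If it gains points, each is at least $c_j$. Moreover, the interval $(b_j-\gamma,b_j)$ contains a point, so the largest gained point is at least $c_j+w/2$. In both cases $n|g_j|\ge w/2$. ∎

Divide $[0,1]$ into $\lceil1/s\rceil$ equal intervals. Let $N_{h,s}$ be the number of them that contain the center $c_1$ of some complete $s$-candidate with $h$ centers.

**Lemma 4.3.** *If $X$ is $(\varepsilon,\gamma)$-dense, the number of slow steps in any run is at most*
$$1+\operatorname{poly}(1/\varepsilon)\sum_{h=2}^k\Big((1+\gamma n)^2N_{h,\gamma}+\sum_sN_{h,s}\Big),$$
*where $s$ ranges over those of $2\gamma,4\gamma,8\gamma,\dots$ that are at most $2w$.*

*Proof.* Consider the slow steps with $h$ centers, with speed in $(s/2,s]$, and with $c_1$ in a given interval of the division. By Lemma 4.1 they start in a set of diameter at most $\sqrt k\Lambda s$. By Lemma 3.1 there are $\operatorname{poly}(1/\varepsilon)$ of them.

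For speeds at most $\gamma$, set aside the first step of the run and argue in the same way, with $s_2=\gamma$ and $s_1=w/(2n)$ from Lemma 4.2. ∎

The trivial bound is $N_{h,s}\le\lceil 1/s\rceil$. Randomness improves it, because the condition on the last cluster is one more equation that a candidate is unlikely to satisfy.

**Lemma 4.4.** *Let $X$ consist of $n$ real numbers, of which at least $\alpha n$ are independent and uniform in $[0,1]$ and the rest are fixed. Define slow steps using $\varepsilon=\alpha/4$. Then the maximum, over all runs, of the number of slow steps has expectation at most $\operatorname{poly}(1/\alpha)\sqrt n\log^2n$.*

*Proof.* Put $L=\lfloor\alpha n/(8(k+1)\ln n)\rfloor$ and $\gamma=4/L$. If $L=0$ or $\gamma>w$, then $n\le\operatorname{poly}(1/\alpha)$ and the bound $T(X)\le n^k$ suffices.

Otherwise divide $[0,1]$ into $L$ equal cells. By the Chernoff bound, with probability at least $1-n^{-k}$, every cell contains at least $\alpha n/(2L)$ random points. An open interval of length $\ell\ge\gamma$ contains at least $\ell L/2$ whole cells. So the random points alone make $X$ $(\varepsilon,\gamma)$-dense. Call this event $\mathcal D$. Its complement contributes at most $1$ to the expectation.

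Let $J=(1-w,1]$. Condition on which random points fall in $J$, and on the positions of all the others. If $\mathcal D$ is still possible, then the hypothesis of Lemma 4.1 holds, and $J$ contains $q\ge\varepsilon wn$ random points. These are independent and uniform in $J$. Let $Y$ be their sum. By Fourier inversion, a sum of $q$ independent uniform variables in $[0,1]$ has density $O(q^{-1/2})$. Hence $Y$ has density at most $\operatorname{poly}(1/\alpha)/\sqrt n$.

Every candidate has $b_{h-1}\le1-3w/2$, so all points of $J$ belong to its last cluster. The set of $s$-candidates is therefore determined by the conditioning. Moreover,
$$ng_h=F(c,i)-Y,$$
where the function $F$ is also determined by the conditioning.

Fix $s\in[\gamma,1]$ and one of the $\lceil1/s\rceil$ intervals. By Lemma 4.1, the values of $F$ at any two $s$-candidates with $c_1$ in this interval differ by at most $2\Lambda sn$. So the interval is counted by $N_{h,s}$ only if $Y$ lies within $(2\Lambda+1)sn$ of a fixed number. This has probability at most $\operatorname{poly}(1/\alpha)\,s\sqrt n$. Summing over the intervals,
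$$\mathbb E\big[N_{h,s}\mathbf 1_{\mathcal D}\big]\le\operatorname{poly}(1/\alpha)\sqrt n .$$
Now apply Lemma 4.3. There are $O(\log n)$ values of $s$, and $\gamma n=O(\alpha^{-1}\log n)$. ∎

Adding the at most $k+1/w^2$ steps that are not slow gives our main result.

**Theorem 4.1.** *Let $X$ consist of $n$ points in $[0,1]$, of which at least $\alpha n$ are independent and uniform and the rest are fixed arbitrarily. Then*
$$\mathbb E\,T(X)\le\operatorname{poly}(1/\alpha)\sqrt n\log^2n .$$

**Corollary 4.1.** *The same bound holds for $n$ independent points in $[0,1]$ if each falls in every Borel set $B\subseteq[0,1]$ with probability at least $\alpha|B|$.*

*Proof.* Write the law of each point as a mixture that gives weight $\alpha$ to the uniform distribution. Condition on which points are drawn from the uniform part, and on the positions of the others. At least $\alpha n/2$ are uniform, except with probability $e^{-\alpha n/8}$. Finally, $n^ke^{-\alpha n/8}\le\operatorname{poly}(1/\alpha)$. ∎

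After rescaling, the distribution of Section 2 satisfies this hypothesis for a constant $\alpha$. So Corollary 4.1, and with it Theorem 4.1, is tight up to the factor $\log^2n$.

**Remark 1.** The argument also gives a deterministic bound that does not involve the spread. Suppose that $0,1\in X\subset[0,1]$ and that consecutive points are at most $\Phi/n$ apart. Then $X$ is $(1/(2\Phi),2\Phi/n)$-dense. Lemma 4.3 with $N_{h,s}\le\lceil1/s\rceil$ gives $T(X)\le\operatorname{poly}(\Phi)\,n$. (If $\gamma>w$, use $T(X)\le n^k$ as before.)

**Remark 2.** Given the sorted points and their prefix sums, a step on the line takes $O(k\log n)$ time; see, for example, [7]. For fixed $k$ and $\alpha$, an entire run in the setting of Theorem 4.1 then takes sublinear expected time.

### 4.1 Gaussian Perturbations

Gaussian points are not confined to an interval. We show that the centers soon are.

**Theorem 4.2.** *Fix $k$ and $\sigma>0$. Let $X$ be obtained from arbitrary $a_1,\dots,a_n\in[0,1]$ by adding independent $N(0,\sigma^2)$ variables. Then $T(X)\le\sqrt n\log^3n$ with probability $1-o(1)$, uniformly in $a_1,\dots,a_n$.*

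*Proof.* Let $\nu(i)$ be the number of points that are at least $i$. For an integer $i\geq 1$, a point conditioned to be at least $i$ is at least $i+1$ with probability at most $p_i=e^{-(i-1)/\sigma^2}$. This follows by comparing its density at $y$ and at $y+1$. Fix an integer $R$ with $p_R\le1/8$.

We claim that, with probability $1-o(1)$,
$$\nu(i+1)\le\nu(i)/2\qquad\text{for all integers } i\ge R. \tag{4.1}$$
Condition on which points are at least $i$. The inequality fails at $i$ with probability at most $2p_i$, by Markov's inequality. It also fails with probability at most $(4p_i)^{\nu(i)/2}\le2^{-\nu(i)/2}$, by a union bound. For each fixed $i$, we have $\nu(i)\to\infty$ in probability, uniformly in the $a_j$. Since $\sum_ip_i<\infty$, the claim follows by dominated convergence.

Assume (4.1) and its mirror image under $x\mapsto1-x$. Assume also that the mean of the squares of the points is $O(1)$, so that all points lie in $[1-n,n]$ for large $n$. These events hold together with probability $1-o(1)$.

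For $\beta\ge R$, inequality (4.1) gives
$$\sum_{x>\beta}(x-\beta)\le\#\{x>\beta\}+\sum_{i>\beta}\nu(i)\le3\,\#\{x>\beta\}.$$
Consider a cluster whose Voronoi cell has left endpoint $b$, and let $\beta=\max(b,R)$. Its points above $\beta$ are the smallest points of $X$ above $\beta$. Hence its centroid is at most $\beta+3$.

Label the centers from left to right after the first step, and keep these labels. Let $z_j(t)$ be the maximum of $(c-R)_+$ over the surviving centers $c$ with label at most $j$ after step $t$, and let it be $0$ if there are none. By the previous paragraph,
$$z_j(t+1)\le\tfrac12\big(z_{j-1}(t)+z_j(t)\big)+3 .$$
By induction, $z_j(t)\le6j+n2^j(3/4)^{t-1}$. The same argument applies on the left. So after $O(\log n)$ steps of any run, all centers stay in $I=[-R-6k,\ R+6k+1]$.

Rescale $I$ to $[0,1]$. From then on $f=O(1)$, so only $O(1)$ further steps are not slow. On $I$, the density of each point is bounded below by a constant depending on $k$ and $\sigma$. Conditioning as in Corollary 4.1 and applying Lemma 4.4, the maximum number of slow steps has expectation $O(\sqrt n\log^2n)$. Markov's inequality completes the proof. ∎

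## 5 An Upper Bound in Any Fixed Dimension

In higher dimensions one center does not determine the others. We can still count approximate fixed points if the randomness is shared by large groups of points.

**Definition 5.1.** Divide $[0,1]^d$ into $L^d$ equal closed cells. A random multiset $X\subset[0,1]^d$ of $n$ points is *$(\alpha,L,\eta)$-shifted* if it consists of arbitrary fixed points together with one *group* $B_q+z_q$ for each cell $q$. Here:

- $B_q$ is a fixed multiset of at least $\alpha n/L^d$ points, with $B_q+[0,\eta]^d\subseteq q$;
- the vectors $z_q$ are independent and uniform in $[0,\eta]^d$.

For example, take any point set in the cube and add to each cell many copies of one uniformly random point of that cell. This is the case $\eta=1/L$.

**Theorem 5.1.** *There is $L_0\le\operatorname{poly}(1/\alpha)$ such that, if $X$ is $(\alpha,L,\eta)$-shifted with $L\ge L_0$, then*
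$$\mathbb E\,T(X)\le\operatorname{poly}\big(1/(\alpha\eta)\big)\log n .$$

*Proof.* Let $\varepsilon=\alpha/2^d$, $w=w(\varepsilon)$ and $L_0=\lceil4\sqrt d/w\rceil$. An open cube of side $\ell\ge4/L$ contains at least $(\ell L/2)^d$ cells. So $X$ is always $(\varepsilon,4/L)$-dense, and Lemma 3.2 applies. It suffices to count slow steps. We write $\operatorname{poly}$ for $\operatorname{poly}(1/(\alpha\eta))$, and note that $L\le1/\eta$.

Call $(q_1,\dots,q_h)$ the *type* of a slow step if its center $c_j$ lies in the cell $q_j$ for each $j$. Cells have diameter at most $w/4$, and the centers are $3w$ apart. So these cells are distinct, and the whole group of $q_j$ is assigned to $c_j$.

There are $\operatorname{poly}$ types. Fix one, write $B_j$ and $z_j$ for $B_{q_j}$ and $z_{q_j}$, and condition on all the other shifts. Let $X_0$ be $X$ without these $h$ groups. It is now a fixed multiset.

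For $c\in q_1\times\dots\times q_h$, let $S^0_1,\dots,S^0_h$ be the Voronoi partition of $X_0$, and define
$$G_j(c)=\frac1n\sum_{x\in S_j^0\cup B_j}(c_j-x),\qquad y_j=\frac{|B_j|}{n}z_j .$$
A slow step of our type has $g=G(c)-y$. The map $G$ is fixed, while $y\in\mathbb R^m$, with $m=hd$, has density at most $(L^d/(\alpha\eta))^m$.

*Steps of a given speed.* Apply (3.1) to the points of $X_0$, once from $c$ to $c'$ and once from $c'$ to $c$, and add the two inequalities. Including the terms from the $B_j$, we obtain
$$\langle G(c)-G(c'),c-c'\rangle\le\frac{|X_0|+\max_j|B_j|}{n}\|c-c'\|^2\le\|c-c'\|^2 .$$
Put $p(c)=2c-G(c)$, which lies in $[-1,3]^m$. Then $\langle p(c)-p(c'),c-c'\rangle\ge\|c-c'\|^2$. Therefore
$$\|c-c'\|\le\|p(c)-p(c')\|\quad\text{and}\quad\|G(c)-G(c')\|\le3\|p(c)-p(c')\| . \tag{5.1}$$
This holds even though $G$ may be discontinuous.

Let $s\le1$, and cover $[-1,3]^m$ by $O(s^{-m})$ cubes of diameter at most $s$. Call a cube *live* if it contains $p(c)$ for some $c$ with $\|G(c)-y\|\le s$. By (5.1), a given cube is live only if $y$ is within $4s$ of a fixed vector. This has probability at most $\operatorname{poly}\cdot s^m$. So the expected number of live cubes is $\operatorname{poly}$, whatever the value of $s$.

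By (5.1) again, the centers $c$ mapped into one cube form a set of diameter at most $s$. By Lemma 3.1, each live cube accounts for at most $13$ steps of speed in $(s/2,s]$, in any run. Put
$$s_*=\frac{w^2}{8\sqrt d}\,n^{-4C_0-3}.$$
Summing over dyadic $s$, the maximum number of slow steps of our type with speed above $s_*$ has expectation at most $\operatorname{poly}\cdot\log n$.

*Steps of very small speed.* Suppose that some run has a slow step of our type with speed at most $s_*$, and that this is not its last step. The step moves the centers from $c$ to $c'$, each by at most $ns_*$. Afterwards some point $x\in S_i$ is strictly closer to $c'_j$ than to $c'_i$. The quantity
$$\mu(c)=\|x-c_i\|^2-\|x-c_j\|^2$$
satisfies $\mu(c)\le0<\mu(c')$, and it changes by at most
$$\delta=4\sqrt d\,ns_*=\tfrac12w^2n^{-4C_0-2}.$$
A point of the $i$th group has $\mu(c)\le-w^2$. Hence $x\in X_0$, and $0<\mu(c')\le\delta$.

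There are at most $n^{C_0}\cdot nk$ choices for the Voronoi partition of $X_0$, the point $x$ and the index $j$. Fix one. Then $c'_i$ equals a fixed vector plus $\lambda z_i$, where $\lambda\ge\alpha/L^d$, and $c'_j$ does not depend on $z_i$. As a function of the first coordinate $u$ of $z_i$, the value $\mu(c')$ has the form $(\lambda u+a)^2+a'$. So it lies in $(0,\delta]$ with probability at most $2\sqrt\delta/(\lambda\eta)$.

Such a step therefore exists with probability at most $\operatorname{poly}\cdot n^{C_0+1}\sqrt\delta\le\operatorname{poly}\cdot n^{-C_0}$. As $T(X)\le n^{C_0}$ always, these steps contribute $\operatorname{poly}$ to the expectation. Summing over the types, and adding the last step, proves the theorem. ∎

**Remark 3.** The polynomial dependence on $\alpha$ and $\eta$ allows the randomness to vanish as $n$ grows. For fixed $k$, $d$ and $\delta>0$, there is $\beta>0$ such that $\alpha,\eta\ge n^{-\beta}$ gives $O(n^{\delta})$ expected steps in Theorem 5.1. Similarly, $n^{1-\beta}$ uniform points give $O(n^{1/2+\delta})$ expected steps in Theorem 4.1.

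## 6 Conclusions

For fixed $k$ on the line, a constant fraction of uniform random points reduces the length of the longest run to about $\sqrt n$. The linear lower bound of [6] thus becomes a square-root bound in the presence of noise, and no input is substantially worse. In any fixed dimension, constantly many large randomly shifted groups reduce the length to $O(\log n)$. Theorem 2.1 shows that independent noise cannot achieve this in general.

We do not improve the general worst-case bounds, and our constants are doubly exponential in $k$. The following questions remain open.

1. Does a bound near $\sqrt n$ hold for independent Gaussian perturbations when $d\ge2$ and $k$, $d$, $\sigma$ are fixed? Our count of approximate fixed points is too large there, and a proof seems to require following the run.
2. Is the number of steps sublinear for samples from *every* distribution on the line, with $k$ fixed? Lemma 4.1 breaks down when the support has gaps.
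3. Can the factor $\log^2n$ in Theorem 4.1 be removed, and what is the true dependence on $k$?
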